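\documentclass{amsart}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Symmetry and point convergence of accelerated gradient methods]
{Symmetry of the Bregman divergence and point convergence of accelerated gradient methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Nesterov's accelerated gradient method and its ordinary differential equation (ODE) with damping $3/t$ were recently shown to converge to a single minimizer. This paper shows that the theorem fails for their Bregman counterparts, and that the obstruction is the asymmetry of the divergence. For a kernel that is a sum of at least $401$ blocks, the Euler--Lagrange system and the accelerated mirror descent algorithm converge to a point on every smooth convex problem if and only if the Bregman divergence is symmetric. For the entropy on the probability simplex, the iterates can have two cluster points whose distance is arbitrarily close to the diameter of the simplex, although they stay away from its boundary. In the positive direction, the ODE converges for every smooth strongly convex kernel if the damping is slightly increased, if the objective function is a polynomial, or if the dimension is at most two.
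\end{abstract}
\maketitle

\section{Introduction}
The ODE $\ddot x+(C/t)\dot x+\nabla f(x)=0$ with $C=3$ is the continuous-time model of Nesterov's method \cite{SBC}. Replacing the squared Euclidean distance by the Bregman divergence of a kernel $h$ gives accelerated mirror descent, both as an algorithm \cite{AT,Ts} and as an Euler--Lagrange system \cite{KBB,WWJ}. The accelerated rate of the objective function value survives this replacement with essentially the same proof.

Whether the trajectory itself converges, a property called \emph{point convergence}, is a harder question. In the Euclidean case it was known for $C>3$ and for the corresponding algorithms \cite{CD,ACPR,May}. The critical value $C=3$ and the original method were settled affirmatively in 2025 by Jang and Ryu \cite{JR}; see also Bo\c{t}, Fadili, and Nguyen \cite{BFN}. It is natural to expect that this theorem, like the rate, extends to Bregman divergences.

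Toyoda, Nishioka, and Tanaka \cite{TNT} analyzed a general Euler--Lagrange system and found that a \emph{symmetric} Bregman divergence admits additional Lyapunov functions. Their work leaves open whether symmetry only helps the analysis or actually changes what the method does. This paper shows that, for the standard parameters, symmetry decides point convergence. The contributions are the following.
\begin{enumerate}
\item For block-separable kernels with at least $401$ blocks, point convergence on all smooth convex problems is equivalent to the symmetry of the divergence. This holds for both the ODE and the algorithm (Theorem~\ref{thm:iff}). In particular, every nonsymmetric divergence yields a counterexample after $400$ Euclidean coordinates are appended.
\item For the entropy on the simplex, the iterates can oscillate forever between minimizers whose $\ell_1$-distance is arbitrarily close to $2$ (Corollary~\ref{cor:simplex}). The objective function is convex and $C^2$ with a Lipschitz gradient, and smaller stepsizes do not help.
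\item For an arbitrary smooth strongly convex kernel, point convergence of the ODE is restored by a small additional damping that keeps the rate $\OO(t^{-2})$. It also holds for polynomials and in the plane (Theorem~\ref{thm:pos}).
\end{enumerate}
Table~\ref{tab} collects these results. The first two follow from a single construction, given in Section~\ref{sec:con}.

\begin{table}[htbp]
\centering\footnotesize
\caption{Point convergence on all smooth convex problems.}\label{tab}
\begin{tabular}{lllll}
\hline
Source & Divergence & Scaling & Model & Convergence\\\hline
\cite{JR,BFN} & symmetric & critical & ODE, algorithm & holds\\
Theorem~\ref{thm:pos} & general & $C>3$ & ODE & holds\\
Theorem~\ref{thm:pos} & general, $n\le2$ & critical & ODE & holds\\
Theorem~\ref{thm:iff} & nonsymmetric, at least $401$ blocks & critical & ODE, algorithm & fails\\
Corollary~\ref{cor:simplex} & entropy on the simplex, $n\ge800$ & critical & ODE, algorithm & fails\\\hline
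\end{tabular}
\end{table}

\section{Preliminaries and Notations}
\begin{itemize}
\item The Euclidean norm is $|\cdot|$. The kernel $h$ is the conjugate of a convex $C^2$ function $h^*:\R^n\to\R$. It is called \emph{regular} if $\nabla^2h^*$ is everywhere positive definite. In that case $\nabla h^*$ is a diffeomorphism onto the interior of $\operatorname{dom}h$, with inverse $\nabla h$. Every strongly convex $C^2$ function on $\R^n$ is regular, and so is $\sum_jx_j\log x_j$ on the orthant.

\item The Bregman divergence is $\D_h(x,y)=h(x)-h(y)-\ip{\nabla h(y)}{x-y}$. For regular $h$, it is symmetric if and only if $h$ is quadratic (see \cite{BB}). Indeed, differentiating $\D_h(x,y)=\D_h(y,x)$ in $x$ gives $\nabla h(y)=\nabla h(x)+\nabla^2h(x)(y-x)$.

\item Let $\alpha$ be continuous and $\nu$ be $C^1$ on $[t_0,\infty)$, with $\dot\nu\le\e^\alpha$ and $\nu(t)\to\infty$. The Euler--Lagrange system of \cite{WWJ}, which is also that of \cite{TNT} without strong convexity and with $\eta=-\nu$, is
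\begin{equation}\label{eq:flow}
\dot x=\e^{\alpha}(z-x),\qquad \dot w=-\e^{\alpha+\nu}\nabla f(x),\qquad z=\nabla h^*(w).
\end{equation}
The scaling is \emph{critical} if $\dot\nu=\e^\alpha$. The choice $\e^\alpha=(C-1)/t$, $\e^\nu=t^2/(C-1)^2$ gives the damping $C/t$ when $h=|\cdot|^2/2$, and it is critical for $C=3$.

\item Under the critical scaling, the time $s=\e^{\nu}$ turns \eqref{eq:flow} into $(sx)'=z$, $w'=-\nabla f(x)$. The solution \emph{starting at rest} from $w_0$ is given by
\begin{equation}\label{eq:rest}
x(s)=\frac1s\int_0^s\nabla h^*(w),\qquad w(s)=w_0-\int_0^s\nabla f(x).
\end{equation}
If $\nabla f$ is bounded and Lipschitz, it exists globally and is unique by the contraction principle.

\item Let $a_i>0$, $A_0=0$, and $A_i=a_1+\dots+a_i$, with $a_i^2\le A_i$ and $A_i\to\infty$. The \emph{algorithm} \cite{AT,Ts} starts at $x_0=z_0=\nabla h^*(w_0)$ and iterates
\begin{equation}\label{eq:alg}
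\begin{aligned}
y_i&=\frac{A_ix_i+a_{i+1}z_i}{A_{i+1}}, & w_{i+1}&=w_i-a_{i+1}\nabla f(y_i),\\
z_{i+1}&=\nabla h^*(w_{i+1}), & x_{i+1}&=\frac{A_ix_i+a_{i+1}z_{i+1}}{A_{i+1}}.
\end{aligned}
\end{equation}
For $a_i^2=A_i$ and $h=|\cdot|^2/2$, this is Nesterov's method with unit stepsize; other stepsizes correspond to rescaling $f$. If $h$ is $\mu$-strongly convex and $\nabla f$ is $\mu$-Lipschitz, the standard analysis \cite{Ts} shows that $A_i(f(x_i)-f(x^*))+\D_h(x^*,z_i)$ is nonincreasing for every minimizer $x^*$ of the convex function $f$.
\end{itemize}

\section{Convergence Results using Bregman Divergence}
This section identifies situations in which no counterexample exists. Item~(a) uses the argument of \cite{JR} and is included to show where symmetry enters. Item~(b) extends the Euclidean result for $C>3$.

\begin{theorem}\label{thm:pos}
Let $h$ be $C^2$ and $\mu$-strongly convex on $\R^n$, and let $f$ be convex and differentiable with a minimizer. A solution $x(t)$ of \eqref{eq:flow} on $[t_0,\infty)$ converges to a minimizer in each of the following cases:
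\begin{enumerate}
\item[(a)] $\D_h$ is symmetric;
\item[(b)] $\theta=1-\e^{-\alpha}\dot\nu$ is nonincreasing and $\int_{t_0}^\infty(\e^\alpha-\dot\nu)\,dt=\infty$;
\item[(c)] $f$ is a polynomial;
\item[(d)] $n\le2$.
\end{enumerate}
In case (a), the iterates $x_i$ of \eqref{eq:alg} also converge if $\nabla f$ is $\mu$-Lipschitz.
\end{theorem}

\begin{proof}
Assume $\min f=0$, put $B=\e^\nu$, and use the time $\tau=\int\e^\alpha dt$, which tends to infinity. Then $x'=z-x$ and $w'=-B\nabla f(x)$. For each minimizer $x^*$, the Lyapunov function $V_{x^*}=Bf(x)+\D_h(x^*,z)$ satisfies
\begin{equation}\label{eq:V}
V_{x^*}'=-\theta Bf(x)-B\D_f(x^*,x).
\end{equation}
Hence $V_{x^*}$ converges and both terms on the right are integrable. Moreover, $z$, $w$, and $x$ are bounded, and every cluster point of $x$ is a minimizer. Subtracting two Lyapunov functions shows that
\begin{equation}\label{eq:diff}
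\ip{w}{x_1^*-x_2^*}\ \text{converges for any minimizers }x_1^*,x_2^*.
\end{equation}

(a) Here $w=Qz+\text{const}$ with $Q$ positive definite. Let $x_1^*,x_2^*$ be cluster points of $x$. By \eqref{eq:diff} and $x'=z-x$, the quantity $\ip{Qx}{x_1^*-x_2^*}$ converges, which forces $x_1^*=x_2^*$. The same proof applies to \eqref{eq:alg}, since $x_i=A_i^{-1}\sum_{j=1}^ia_jz_j$.

(b), (c) The bounded function $W=\ip{w}{x-x^*}-h(x)$ satisfies
\begin{equation}\label{eq:W}
W'\ge\mu|z-x|^2-Bf(x)-B\D_f(x^*,x).
\end{equation}
Put $m=\theta$ in case (b) and $m=1$ in case (c). Then $m$ is nonincreasing, $\int m\,d\tau=\infty$, and $\int mBf(x)\,d\tau<\infty$. In case (c), the last claim follows from $f(x)\le\text{const}\cdot\D_f(x^*,x)$. To see this, write $g(r)=f(x^*+r(x-x^*))$. The two sides are $\int_0^1(1-r)|g''|$ and $\int_0^1r|g''|$, which are equivalent norms on polynomials $g''$ of bounded degree.

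The integrals of $mW'$ are bounded by the second mean value theorem. Thus \eqref{eq:W} gives $\int m(|z-x|^2+Bf(x))\,d\tau<\infty$. Along some sequence of times tending to infinity, $Bf(x)\to0$ and both $x$ and $z$ tend to one minimizer $\bar x$. By monotonicity $V_{\bar x}\to0$, so $z\to\bar x$ and $x\to\bar x$.

(d) The claim is clear if the minimizer is unique. It follows from \eqref{eq:diff} if the minimizers affinely span $\R^n$. Otherwise, choose coordinates $x=(\xi,y)$ and $w=(p,u)$ in which the minimizers span the line $\xi=0$ and include the origin. Applying \eqref{eq:V} to two minimizers shows that $B\,\partial_yf(x)\in L^1$. Hence $u$ has a limit $u_\infty$.

Put $K(p)=h^*(p,u_\infty)$ and $\zeta(p)=\partial_uh^*(p,u_\infty)$. Since $V_0$ converges, $Bf(x)+K(p)$ has a limit $E$. If $\{K\le E\}$ is a single point, then $w$ converges. Otherwise it is an interval $[p_-,p_+]$. Let $\bar\zeta$ be the mean of $\zeta$ on this interval, and set
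\[
\chi(p)=\frac{1}{E-K(p)}\int_{p_-}^p(\zeta-\bar\zeta).
\]
This function is $C^1$, because the zeros $p_\pm$ of the denominator are simple and the numerator vanishes there. From $B\xi\,\partial_\xi f(x)=E-K(p)+o(1)+L^1$ and $\xi\to0$, it follows that
\[
(\chi(p)\xi)'=-\chi'(p)(E-K(p))+\chi(p)K'(p)+o(1)+L^1=\bar\zeta-\zeta(p)+o(1)+L^1 .
\]
Therefore $\tilde y=y-\bar\zeta+\chi(p)\xi$ satisfies $\tilde y'=-\tilde y+o(1)+L^1$, and $y\to\bar\zeta$.
\end{proof}

\begin{remark}
Item (b) covers every $C>3$, and also $\e^\alpha=2/t+1/(t\log t)$ with $\e^\nu=t^2$. Under the critical scaling, \eqref{eq:diff} controls the dual variable $w$, whereas $x$ is an average of $\nabla h^*(w)$. The two can be matched when $\nabla h^*$ is affine. The next section exploits the mismatch in the other case.
\end{remark}

\section{Construction of Nonconvergent Trajectories}\label{sec:con}
The construction requires directions in which the mirror map decouples.

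\begin{assumption}\label{as}
There are $\bar w\in\R^n$ and a matrix $U=[u_1,\dots,u_{400}]$ such that, with $\bar x=\nabla h^*(\bar w)$, the function
\[
K(p)=h^*(\bar w+Up)-h^*(\bar w)-\ip{\bar x}{Up}\qquad(p\in\R^{400})
\]
has a positive definite Hessian everywhere, and $\partial_jK(p)=0$ whenever $p_j=0$.
\end{assumption}

The function $K$ has a strict minimum at $0$, so its sublevel sets are compact. For $E>0$, let $I_j(E)$ be the interval in which $\{K\le E\}$ meets the $j$th coordinate axis, and define
\[
Z_j(E)=\frac1{|I_j(E)|}\int_{I_j(E)}\nabla h^*(\bar w+\beta u_j)\,d\beta .
\]
These points depend continuously on $E$. If $h$ is quadratic, they all equal $\bar x$.

\begin{theorem}\label{thm:con}
Suppose Assumption~\ref{as} holds, and let $E,L,\varepsilon>0$. Fix either the critical system \eqref{eq:rest} or the algorithm \eqref{eq:alg} with given weights. Then there are a convex function $f\in C^2(\R^n)$, an initial point $w_0$, and a number $E_\infty>0$ with $|E_\infty-E|<\varepsilon$ such that:
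\begin{enumerate}
\item $\nabla f$ is bounded and $L$-Lipschitz, and $\bar x$ minimizes $f$;
\item $w$ is bounded, and $Z_1(E_\infty),\dots,Z_{200}(E_\infty)$ are all cluster points of $x$.
\end{enumerate}
\end{theorem}

The idea is as follows. The critical Lyapunov function is conserved when $f$ is positively homogeneous, a fact that underlies the sharpness examples in \cite{AAD,ACR}. In a V-shaped \emph{well} along the $j$th axis, the dual variable therefore sweeps $I_j(E)$ indefinitely, and $x$ approaches $Z_j(E)$. A smooth function can imitate such a well only for a finite time. Before this time is over, a steep wall, called a \emph{mirror}, deflects the motion into a shallower well along another axis. The total energy lost at the mirrors is small. Each mirror is chosen after the preceding motion is known and does not alter it, in the manner of a resisting oracle \cite{NY}.

\subsection{Reduced State Equation}
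Take $f(x)=F(U^\top(x-\bar x))$ and $w=\bar w+Up$. Put $q=U^\top(x-\bar x)$ and $X=sq$. Both models take the form
\begin{equation}\label{eq:red}
X'=\nabla K(\hat p),\qquad p'=-\nabla F(\hat q),\qquad X(0)=0,\qquad x(s)=\frac1s\int_0^s\nabla h^*(\bar w+U\hat p).
\end{equation}
For the ODE, $\hat p=p$ and $\hat q=q$. For the algorithm, $X$ and $p$ are interpolated linearly between the \emph{nodes} $s=A_i$. On $(A_i,A_{i+1}]$ one then has $\hat p=p(A_{i+1})$ and $\hat q=U^\top(y_i-\bar x)$.

The coordinates are grouped into $200$ pairs, which are used cyclically. \emph{Pair $k$} consists of the standard basis vectors $e_k$ and $\tilde e_k$ numbered $1+(k\bmod200)$ and $201+(k\bmod200)$. The coordinate $\Xi_k=\ip{e_k}{X}$ will oscillate in a well. The coordinate $\Gamma_k=\ip{\tilde e_k}{X}$ will drift slowly towards a mirror.

Let $N_0$ be large. For $k\in\mathbb Z$, set
\[
N_k=N_0^{1.01^k},\qquad T_k=N_k^{100},\qquad G_k=N_k^{-94},\qquad \Delta_k=N_k^{-6},\qquad d_k=N_k^{-8},
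\]
so that $T_{k+1}=N_k^{101}$. Set $R_k=N_k^{99}$ for $k\ge1$ and $R_0=3T_1/(2|I_1(E)|)$. Set $r_k=N_{k-17}^{-1}$ for $k\ge17$ and $r_k=N_0$ for $0\le k\le16$.

The constants in $\OO(\cdot)$ and $\asymp$, and the positive constants denoted by $c$, do not depend on $k$ or $N_0$. The notation $\ll$ means that the ratio tends to $0$ as $N_0\to\infty$, uniformly in $k$. A sum over $k$ of a fixed nonzero power of $N_k$ is comparable to its largest term. The inequalities $1.01^{16}>1.17$, $1.01^{20}<1.23$, and $1.01^{198}>7$ are used below.

The momentum $p$ will stay in $\{K\le2E\}$. On a fixed box containing a neighborhood of this set, $K$ is strongly convex with a Lipschitz gradient, and Assumption~\ref{as} gives
\begin{equation}\label{eq:dec}
\partial_jK(p)/p_j\asymp1\qquad(p_j\ne0).
\end{equation}

\subsection{Objective Function}
Fix a smooth convex function $\rho$ with $\rho(u)=0$ for $u\le0$ and $\rho(u)=u-1/2$ for $u\ge1$. Put $\rho_k(u)=d_k\rho(u/d_k)$. Then
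\begin{equation}\label{eq:rho}
0\le\rho_k'\le1,\qquad 0\le\rho_k(u)\le\max\{u,0\},\qquad 0\le u\rho_k'(u)-\rho_k(u)\le d_k\rho_k'(u).
\end{equation}
The $k$th well is
\[
\varphi_k(q)=R_k^{-1}\rho_k(\ip{e_k}{q}-\Delta_k)+G_k\rho_k(-\ip{e_k}{q}-\Delta_k).
\]
It has a gentle side, a steep side, and a flat strip $|\ip{e_k}{q}|\le\Delta_k$ between them.

The $k$th mirror depends on an affine function $\ell_k(q)=\ip{\nn_k}{q}-b_k$, to be chosen later, with $|\nn_k|=1$ and $0<b_k<r_k/2$. With $\psi_k(q)=2(|q|-r_k)$, define
\[
\omega_k=G_k\,\rho_k\bigl(\psi_k+\rho_k(\ell_k-\psi_k)\bigr),\qquad \omega_k^0=G_k\,\rho_k(\psi_k).
\]
The map $(u,v)\mapsto v+\rho_k(u-v)$ is convex and nondecreasing in both arguments, so $\omega_k$ is convex. By \eqref{eq:rho} and the definition of $\rho$,
\begin{align}
\omega_k&=\omega_k^0&&\text{where }\ell_k\le\max\{0,\psi_k\},\text{ in particular where }|q|\ge2r_k,\label{eq:hide}\\
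\omega_k&=G_k\rho_k(\ell_k-d_k/2)&&\text{where }|q|\le r_k/4.\label{eq:near}
\end{align}
Property \eqref{eq:hide} hides the choice of $\ell_k$ from the distant past.

Each of $\varphi_k,\omega_k,\omega_k^0$ is smooth, nonnegative, and zero at the origin. Its gradient is $\OO(N_k^{-94})$ and its Hessian is $\OO(N_k^{-86})$. Consequently,
\[
F=\sum_{k\ge0}(\varphi_k+\omega_k)
\]
gives the first claim of Theorem~\ref{thm:con} for large $N_0$, whatever the functions $\ell_k$ are.

\subsection{Passage through a Wall}
The motion is first defined stage by stage. During \emph{stage $k$}, a time interval $[s_k,s_{k+1}]$, the system \eqref{eq:red} is run with $F$ replaced by
\begin{equation}\label{eq:stage}
P_k+\sum_{l\ge k+16}(\varphi_l+\omega_l^0).
\end{equation}
Here $P_k=\varphi_k$ until $\ell_k$ is chosen, and $P_k=\varphi_k+G_k\rho_k(\ell_k-d_k/2)$ afterwards. The times will satisfy $s_0=0$ and $T_k\le s_k\le2T_k$ for $k\ge1$. For the algorithm they will be nodes. Subsection~\ref{sub:ver} shows that the resulting motion is the one generated by $F$.

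Within stage $k$, abbreviate $N=N_k$, $R=R_k$, $d=d_k$, and $T=T_{k+1}$. The first lemma allows the ODE and the algorithm to be treated together.

\begin{lemma}\label{lem:pert}
In stage $k$, as long as $s\le3T$ and $K(p)\le2E$,
\[
X'=\nabla K(p)+\OO(d),\qquad p'=-\nabla P_k(q)+\OO(d/T),\qquad |\hat q-q|+|\hat p-p|=\OO(N^{-40}).
\]
\end{lemma}
\begin{proof}
Consider the algorithm. The gradient of \eqref{eq:stage} is $\OO(N^{-94})$, and $a_{i+1}\le1+\sqrt{A_i}=\OO(N^{51})$. This bounds $\hat p-p$.

On $(A_i,A_{i+1}]$, both $q$ and $\hat q$ differ from $q(A_{i+1})$ by at most $a_{i+1}/A_{i+1}\le A_{i+1}^{-1/2}$ times the diameter of $\{\nabla K(p(A_j)):j\le i+1\}$. For $k\ge1$, this is $\OO(N^{-50})$. For $k=0$, the diameter is $\OO(\min\{1,A_{i+1}N^{-94}\})$, which gives $\OO(N^{-47})$.

In both models, the sum in \eqref{eq:stage} has gradient $\OO(G_{k+16})=\OO(N^{-109})=\OO(d/T)$. Since $\nabla P_k$ is $\OO(N^{-86})$-Lipschitz, the claims follow.
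\end{proof}

The second lemma applies to both sides of a well and to a mirror.

\begin{lemma}\label{lem:wall}
Let $|\nn|=1$, $0\le b=\OO(N^{-2})$, and $\Lambda\in\{R^{-1},G_k\}$. Suppose that at a time $\sigma\ge0$ of stage $k$,
\[
\ip{\nn}{X(\sigma)}=b\sigma,\qquad K(p(\sigma))\le3E/2,\qquad \ip{\nn}{\nabla K(p(\sigma))}\ge c .
\]
Let $\lambda_*$ be the positive root of
\[
\phi(\lambda)=K(p(\sigma)-\lambda\nn)+b\lambda-K(p(\sigma)),
\]
and assume $\sigma+\lambda_*/\Lambda\le2T$. Suppose also that $P_k$ agrees with $\Lambda\rho_k(\ip{\nn}{\cdot}-b)$ near the ensuing motion. Then $q$ next meets the hyperplane $\ip{\nn}{q}=b$ at a time $\sigma'$ satisfying
\[
\sigma'-\sigma=\lambda_*/\Lambda+\OO(dT),\qquad p(\sigma')=p(\sigma)-\lambda_*\nn+\OO(d).
\]
On $[\sigma,\sigma']$, one has $p(s)=p(\sigma)-\Lambda(s-\sigma)\nn+\OO(\Lambda dT)$ and $K(p)<2E$.
\end{lemma}
\begin{proof}
By strong convexity, $\lambda_*\asymp1$, $\phi'(0)\le-c$, and $\phi'(\lambda_*)\ge c$. Put $u=\ip{\nn}{q}-b$ and $\lambda(s)=\int_\sigma^s\Lambda\rho_k'(u)$, which is nondecreasing. Lemma~\ref{lem:pert} gives
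\[
p=p(\sigma)-\lambda\nn+\OO(d),\qquad (su)'=-\phi'(\lambda)+\OO(d).
\]
By \eqref{eq:rho}, the derivative of $\phi(\lambda)+\Lambda s\rho_k(u)$ is $\OO(d)\lambda'$. Therefore
\begin{equation}\label{eq:en}
\phi(\lambda)+\Lambda s\rho_k(u)=\OO(d)\lambda .
\end{equation}
Hence $\lambda\le\lambda_*+\OO(d)$. This keeps $K(p)<2E$, and it bounds the time spent in $\{u\ge d\}$, where $\lambda'=\Lambda$.

In the layer $0\le u\le d$, one has $\Lambda s\rho_k(u)=\OO(G_kdT)=\OO(N^{-1})$. By \eqref{eq:en}, $\lambda$ is then within $\OO(N^{-1})$ of $0$ or of $\lambda_*$. In these two cases, $su'\ge c$ and $su'\le-c$, respectively. Since $\lambda$ is monotone, the layer is crossed at most once inwards and exactly once outwards. Each crossing takes time $\OO(dT)$. At the exit, \eqref{eq:en} gives $\lambda=\lambda_*+\OO(d)$. The claims follow because $1/\Lambda=\OO(T)$.
\end{proof}

\subsection{Design of a Stage}
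The induction hypothesis at time $s_k$ is
\begin{equation}\label{eq:ind}
p(s_k)=p_k^++\OO(d_{k-1}),\qquad |\Xi_k(s_k)|+|\Gamma_k(s_k)|=\OO(N_{k-1}^{94}).
\end{equation}
Here $p_k^+=\beta_+e_k+N_k^{-1}\tilde e_k$ with $\beta_+>0$, and $E_k=K(p_k^+)=E+\OO(N_0^{-1})$. The motion is started with $p(0)=p_0^+$ and $E_0=E$. Let $\beta_-<0$ be the other root of $K(\beta e_k+N^{-1}\tilde e_k)=E_k$. Write $\Xi=\Xi_k$ and $\Gamma=\Gamma_k$.

\medskip\noindent\emph{Step 1: Oscillation in the well.}
The gradient of $\varphi_k$ is parallel to $e_k$. Hence the other components of $p$ remain within $\OO(d_{k-1})$ of those of $p_k^+$. For $k\ge1$, the motion starts in the flat strip, because $N_{k-1}^{94}\ll\Delta_kT_k$, and it heads for the gentle side. For $k=0$, Lemma~\ref{lem:wall} applies to the gentle side with $\sigma=0$.

By Lemma~\ref{lem:wall} with $b=\Delta_k$, each passage through a side reverses the sign of $\ip{e_k}{p}$ and changes $K(p)$ by $\OO(N^{-6})$. The gentle side takes time $\asymp R$. The steep side and the strip take time $\OO(N^{95})=\OO(N^{-4}R)$. There are $\OO(T/R)=\OO(N^2)$ passages before time $2T$, so $K(p)=E_k+\OO(N^{-4})$ whenever $q$ is in the strip.

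Let $\sigma_0=s_k$, and let $\sigma_1<\sigma_2<\cdots$ be the times at which $\Xi$ crosses zero downwards. Let $\sigma_*$ be the first of them that is at least $T$. On every \emph{cycle} $[\sigma_j,\sigma_{j+1}]$ up to $\sigma_*$, Lemma~\ref{lem:wall} yields
\begin{equation}\label{eq:saw}
\begin{aligned}
\sigma_{j+1}-\sigma_j&=R\bigl(\beta_+-\beta_-+\OO(N^{-4})\bigr),\\
p(s)&=\Bigl(\beta_+-\frac{s-\sigma_j}{R}\Bigr)e_k+N^{-1}\tilde e_k+\OO(N^{-4}).
\end{aligned}
\end{equation}
For $j\ge1$, an initial segment of length $\OO(N^{-4}R)$ is excluded from the second formula. If $k\ge1$, then $\sigma_*=T+\OO(R)$. If $k=0$, then $\sigma_*=\sigma_1=(3/2+\OO(N^{-1}))T$.

By \eqref{eq:dec}, $\Gamma'\asymp N^{-1}$. By \eqref{eq:saw}, the mean of $\Gamma'$ over each cycle is $v+\OO(N^{-4})$, where $v\asymp N^{-1}$ does not depend on the cycle. Next, integrate $\Xi'=\ip{e_k}{\nabla K(p)}+\OO(d)$ from either end of a cycle. The function $E_k-K(\beta e_k+N^{-1}\tilde e_k)$ is strongly concave and vanishes at $\beta_\pm$, so
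\begin{equation}\label{eq:arch}
\begin{aligned}
\Xi(s)-\Xi(\sigma_j)&\ge c(s-\sigma_j)-\OO(N^{-4}R)&&\text{on the first half of a cycle},\\
\Xi(s)&\ge c(\sigma_{j+1}-s)&&\text{on the second half}.
\end{aligned}
\end{equation}
The error term is absent for $j=0$.

\medskip\noindent\emph{Step 2: Idle coordinates.}
In stage $k$, all pairs other than pair $k$ are called \emph{idle}, except that pair $k+1$ ceases to be idle at $\sigma_*$. By \eqref{eq:dec},
\begin{equation}\label{eq:idle}
\text{the idle components of $X'$ are $\OO(d_{k-1})$.}
\end{equation}
Step 1 proves this up to $\sigma_*$, and Step 4 proves it for the rest of the stage.

Let $k<l\le k+18$. Pair $l$ has been idle either since time $0$ or since the end of stage $l-200$, when $|X|=\OO(T_{k-181})$. Summing \eqref{eq:idle} over the intervening stages shows that, while this pair is idle,
\begin{equation}\label{eq:fresh}
\text{the components of $q$ in pair $l$ are $\OO(d_{k-2})$.}
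\end{equation}
Note that $d_{k-2}\ll N^{-7}$ and $d_{k-2}\ll\Delta_{k+18}$.

During any stage $j$, the displacement of $X$ up to time $s$ is $\OO(N_j^{-1}s)$ apart from that of $\Xi_j$. The latter is $\OO(R_j)$, and it is $\OO(N_j^{94})$ at the end of the stage. It follows that $q_*=q(\sigma_*)$ satisfies $|q_*|=\OO(N^{-1})$.

\medskip\noindent\emph{Step 3: Choice of the mirror.}
Put $p^-=p(\sigma_*)$. By the intermediate value theorem, there is $p_{k+1}^+=\beta e_{k+1}+N_{k+1}^{-1}\tilde e_{k+1}$ in $\{K\le3E/2\}$, with $\beta>0$, such that
\begin{equation}\label{eq:aim}
K(p_{k+1}^+)-\ip{p_{k+1}^+}{q_*}=K(p^-)-\ip{p^-}{q_*}.
\end{equation}
Then $E_{k+1}=E_k+\OO(N^{-1})$. Define
\[
\nn_k=\frac{p^--p_{k+1}^+}{|p^--p_{k+1}^+|},\qquad b_k=\ip{\nn_k}{q_*}+d .
\]
The components of $\nn_k$ in pair $k$ are $n_1\asymp-1$ and $n_2\asymp N^{-1}$. Both components in pair $k+1$ are negative, and all others are $\OO(d_{k-1})$. Put $\gamma=\Gamma(\sigma_*)/\sigma_*\asymp N^{-1}$. Since $\Xi(\sigma_*)=0$, estimate \eqref{eq:fresh} gives
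\[
b_k=n_2\gamma+\OO(N^{-7})\asymp N^{-2}.
\]
In particular, $0<b_k<r_k/2$.

The key point is that this mirror has not been touched earlier in the stage:
\begin{equation}\label{eq:record}
\ell_k(q(s))\le-d\qquad(s_k<s\le\sigma_*).
\end{equation}
To prove it, put $M(s)=\ip{\nn_k}{X(s)-sq_*}$. Then $M(\sigma_*)=0$, and \eqref{eq:record} says that $M\le0$. By Step 2,
\begin{equation}\label{eq:M}
M'=n_1\Xi'+n_2(\Gamma'-\gamma)+\OO(N^{-7})=n_1\Xi'+\OO(N^{-2}).
\end{equation}
Combined with \eqref{eq:arch}, this gives $M(s)\le M(\sigma_{j+1})$ on the second half of a cycle. On the first half it gives $M(s)\le M(\sigma_j)+\OO(N^{-4}R)$, with no error term if $j=0$. If $k=0$, there is only one cycle and $M(0)=0$, so the claim follows.

If $k\ge1$, Step 1 and \eqref{eq:ind} give
\[
v-\gamma=v\,s_k/\sigma_*+\OO(N^{-4})\asymp N^{-2}.
\]
Integrate the first expression in \eqref{eq:M} over a cycle, using $\Xi(\sigma_0)=\OO(N^{-5}R)$ and $\Xi(\sigma_j)=0$ for $j\ge1$. The result is
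\[
M(\sigma_{j+1})-M(\sigma_j)\ge cN^{-3}R .
\]
Thus $M(\sigma_j)\le-cN^{-3}R$ whenever $\sigma_j<\sigma_*$. This absorbs the error $\OO(N^{-4}R)$ and proves \eqref{eq:record}. Since $|\hat q-q|\ll d$, adding the mirror to $P_k$ does not change the motion up to $\sigma_*$.

\medskip\noindent\emph{Step 4: Reflection.}
Strong convexity and \eqref{eq:aim} give $\ip{\nn_k}{\nabla K(p^-)-q_*}\ge c$. Hence $q$ reaches the hyperplane $\ell_k=d/2$ within time $\OO(dT)$, with momentum $p^-+\OO(d)$. Apply Lemma~\ref{lem:wall} with $\Lambda=G_k$ and $b=b_k+d/2$. By \eqref{eq:aim}, the simple root $\lambda_*$ equals $|p^--p_{k+1}^+|+\OO(d)$. The motion therefore leaves the mirror with momentum $p_{k+1}^++\OO(d)$ and with normal speed at least $c$.

Let $s_{k+1}$ be the first subsequent time, or the first subsequent node for the algorithm, at which
\begin{equation}\label{eq:exit}
\ell_k(q(s_{k+1}))\le-d .
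\end{equation}
Then $s_{k+1}-\sigma_*=\OO(N^{94})$, so $T\le s_{k+1}\le2T$. On this short interval, $|\Xi|=\OO(N^{94})\ll\Delta_kT$. Thus $\varphi_k$ vanishes near the motion, as Lemma~\ref{lem:wall} requires. The idle components of $\nn_k$ are $\OO(d_{k-1})$, so \eqref{eq:idle} persists.

Together with \eqref{eq:fresh}, these facts prove \eqref{eq:ind} for $k+1$. The new constants in \eqref{eq:ind} come from Lemmas~\ref{lem:pert} and~\ref{lem:wall}. They do not depend on the previous ones, because the mirror was aimed using the actual momentum $p^-$. Finally, the increments $E_{k+1}-E_k=\OO(N_k^{-1})$ are summable. The induction is complete, and $E_k\to E_\infty=E+\OO(N_0^{-1})$.

\subsection{Proof of Theorem~\ref{thm:con}}\label{sub:ver}
Throughout stage $k$,
\begin{equation}\label{eq:size}
|q|\ge cN_k^{-1},\qquad |q|=\OO(N_{k-1}^{-1})\ \text{ if }k\ge1,\qquad |q|=\OO(1)\ \text{ if }k=0 .
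\end{equation}
The upper bounds follow by summing the displacements in Step 2. For $k=0$, the lower bound follows from $\Gamma_0(s)\ge cN_0^{-1}s$. For $k\ge1$, it follows by adding the inequalities
\[
\Gamma_k(s)\ge cN_k^{-1}(s-s_k)-\OO(N_k^{94}),\qquad \Gamma_{k-1}(s)\ge cN_{k-1}^{-1}s_k-\OO(d_{k-1}s).
\]

It remains to compare $F$ with \eqref{eq:stage}, term by term, during stage $k$. Every inequality below has a margin much larger than $|\hat q-q|=\OO(N_k^{-40})$, so the comparison holds near $\hat q$ as well.

\medskip\noindent\emph{Radial terms and the current mirror.}
If $l\le k+15$, then $|q|\ll r_l$ by \eqref{eq:size}. Hence $\omega_l^0=0$. By \eqref{eq:near}, $\omega_k$ equals the mirror term in $P_k$.

\medskip\noindent\emph{Future wells and mirrors.}
Let $k<l\le k+17$. By \eqref{eq:fresh}, the components of $q$ in pairs $l$ and $l+1$ are $\ll\Delta_l$. For pair $k+1$ during the reflection, use instead the bound $\OO(N_k^{-7})\ll\Delta_{k+1}$. Hence $\varphi_l=0$. The remaining components of $\nn_l$ are $\OO(d_{l-1})$, so $\ell_l(q)\le-b_l/2$. Then $\omega_l=\omega_l^0$ by \eqref{eq:hide}. If $l\ge k+18$, then $r_l\ll|q|$ by \eqref{eq:size}, and again $\omega_l=\omega_l^0$.

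\medskip\noindent\emph{Past wells and mirrors.}
If $k\ge l+199$, then $|q|=\OO(N_{l+198}^{-1})=\OO(N_l^{-7})$. This is much smaller than $\Delta_l$ and $b_l$, so $\varphi_l=\omega_l=0$.

Now let $l<k\le l+198$. Pair $l$ has been idle since $s_{l+1}$, so
\[
|\Xi_l(s)|=\OO(N_l^{94}+d_ls)\ll\Delta_ls ,
\]
and $\varphi_l=0$. For the mirror, observe that the increments of $\Xi_{l+1}$ and $\Gamma_{l+1}$ since $s_{l+1}$ are both at least $-\OO(N_l^{-4})(s-s_{l+1})$. Indeed, they are nonnegative on the first half of the first cycle of stage $l+1$. After that, $s-s_{l+1}\ge cR_{l+1}$, and the bound follows from \eqref{eq:arch}, Step 4, and \eqref{eq:idle}.

The components of $\nn_l$ in pair $l+1$ are negative, pair $l$ is idle, and the other components of $\nn_l$ are $\OO(d_{l-1})$. Therefore \eqref{eq:exit} gives
\[
s\,\ell_l(q(s))\le-d_ls_{l+1}-\bigl(b_l-\OO(N_l^{-4})\bigr)(s-s_{l+1})\le-d_ls .
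\]
Hence $\omega_l=\omega_l^0=0$.

\medskip
The gradients of $F$ and of \eqref{eq:stage} thus agree at $\hat q$ throughout every stage. The constructed motion is the solution of \eqref{eq:red} for the single objective function $F$, and $p$ is bounded.

Finally, evaluate the last formula of \eqref{eq:red} at $s_{k+1}$. The cycles of stage $k$ fill all but a fraction $\OO(N_k^{-1})$ of $[0,s_{k+1}]$. By \eqref{eq:saw},
\[
x(s_{k+1})=Z_{1+(k\bmod200)}(E_k)+\OO(N_k^{-1}).
\]
For the algorithm, the left side is an iterate. Letting $k\to\infty$ in each residue class proves the second claim. \qed

\section{Case of Nonsymmetric Bregman Divergence}
By Theorem~\ref{thm:con}, point convergence fails as soon as Assumption~\ref{as} holds with $Z_1(E)\ne Z_2(E)$ for some $E$. This section verifies that condition.

\subsection{Case of Block-Separable Kernels}
\begin{theorem}\label{thm:iff}
Let $h(x)=\sum_{j=0}^{m}h_j(x^{(j)})$, where $m\ge400$ and the $h_j$ are regular kernels on blocks of arbitrary positive dimensions. Fix the weights in \eqref{eq:alg}. The following are equivalent.
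\begin{enumerate}
\item[(i)] $\D_h$ is symmetric.
\item[(ii)] For every convex $f$ with a Lipschitz gradient and a minimizer, every global solution $x(t)$ of \eqref{eq:flow} under the critical scaling converges.
\item[(iii)] There is $L>0$ such that, for every convex $f$ with an $L$-Lipschitz gradient and a minimizer, the iterates $x_i$ of \eqref{eq:alg} converge from every initial point.
\end{enumerate}
If (i) fails, then (ii) and (iii) fail for $C^2$ objective functions and for trajectories that start at rest and remain in a compact subset of the interior of $\operatorname{dom}h$.
\end{theorem}
\begin{proof}
Under (i), $h$ is a positive definite quadratic, and Theorem~\ref{thm:pos}(a) gives (ii) and (iii).

Suppose (i) fails, say in block $0$. Since $\D_{h_0}(x,y)=\D_{h_0^*}(\nabla h_0(y),\nabla h_0(x))$, the restriction $g$ of $h_0^*$ to some line is not quadratic. The identity $g(t+\beta)-g(t-\beta)=2\beta g'(t)$ cannot hold for all $t$ and $\beta$, because two differentiations in $\beta$ would make $g''$ constant. Hence there are $\bar w^{(0)}$ and $u$ such that
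\[
\kappa_0(\beta)=\D_{h_0^*}(\bar w^{(0)}+\beta u,\bar w^{(0)})
\]
is not even. This function is strictly convex with its minimum at $0$. There are therefore $\beta_-<0<\beta_+$ with $\kappa_0(\beta_-)=\kappa_0(\beta_+)$ and $\beta_-\ne-\beta_+$.

Choose the other blocks of $\bar w$ arbitrarily. For a nonzero vector $u'$ in block $1$, define $\kappa_1$ in the same way. If $u'$ is short enough, Taylor's formula gives $\kappa_1(\beta_-)\ne\kappa_1(\beta_+)$. Put $u_1=(u,u',0,\dots,0)$, and for $2\le j\le400$ let $u_j$ be any nonzero vector supported in block $j$. Then $K$ is separable and Assumption~\ref{as} holds.

Let $E=\kappa_0(\beta_+)+\kappa_1(\beta_+)$. Then $I_1(E)=[\beta',\beta_+]$ for some $\beta'<0$ with $\beta'\ne\beta_-$. Consequently,
\[
\ip{u}{Z_1(E)^{(0)}-\bar x^{(0)}}=\frac{\kappa_0(\beta_+)-\kappa_0(\beta')}{\beta_+-\beta'}\ne0,
\]
whereas $Z_2(E)^{(0)}=\bar x^{(0)}$. By continuity, $Z_1\ne Z_2$ near $E$. Theorem~\ref{thm:con} now gives the counterexamples for every $L>0$.
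\end{proof}

\begin{remark}
In dimension $n\ge401$, the theorem covers every regular separable kernel, however close to a quadratic it may be. Taking $h_1,\dots,h_{400}$ to be scalar quadratics also characterizes symmetry for an arbitrary regular kernel $h_0$. Some condition on the dimension is necessary by Theorem~\ref{thm:pos}(d).
\end{remark}

\subsection{Case of Entropy on the Simplex}
For the entropy on the probability simplex, $h^*(w)=\log\sum_j\e^{w_j}$, and the update of $z_i$ in \eqref{eq:alg} is the multiplicative weights update. The $\ell_1$-diameter of the simplex is $2$.

\begin{corollary}\label{cor:simplex}
Let $n\ge800$ and $L,\varepsilon>0$. Fix either the critical system or the algorithm, with the entropy kernel on the simplex. There are a convex $f\in C^2(\R^n)$ with an $L$-Lipschitz gradient, minimized at the uniform distribution, and an initial point with the following property. The trajectory stays in a compact subset of the relative interior of the simplex and has two cluster points at $\ell_1$-distance greater than $2-\varepsilon$.
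\end{corollary}
\begin{proof}
Let $\bar w=0$. Let $u_j$ have the entries $1$ and $-1$ in positions $2j-1$ and $2j$, and zeros elsewhere. Then
\[
K(p)=\log\frac{n-800+2\sum_{j=1}^{400}\cosh p_j}{n}.
\]
The Hessian is positive definite because the span of the $u_j$ contains no nonzero constant vector. Also, $\partial_jK$ is a positive multiple of $\sinh p_j$. Thus Assumption~\ref{as} holds.

The distribution $\nabla h^*(\beta u_j)$ gives positions $2j-1$ and $2j$ the total mass $2\cosh\beta/(2\cosh\beta+n-2)$. The mean of this mass over $I_j(E)$ tends to $1$ as $E\to\infty$. Hence $\|Z_1(E)-Z_2(E)\|_1\to2$, and Theorem~\ref{thm:con} with a large $E$ gives the claim.
\end{proof}

\subsection{Comparison with Existing Counterexamples}
Recent work on nonconvergence of Nesterov's ODE \cite{A1,A2} concerns the Euclidean equation with damping below the critical value. The examples above use the critical damping and the standard algorithm, for which the Euclidean trajectories converge.

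Bolte and Pauwels \cite{BP} constructed a Legendre kernel for which unaccelerated mirror descent fails to converge. Their example depends on the behavior of a specially designed kernel at the boundary of its domain. Here the kernel is prescribed and may be the entropy, and the boundary plays no role. The unaccelerated flow $\dot w=-\nabla f(x)$, $x=\nabla h^*(w)$, converges on the problems constructed above, because they have interior minimizers $x^*$ and $\D_h(x^*,x(t))$ is nonincreasing for each of them. The failure is therefore caused by acceleration and asymmetry together.

\section{Concluding Remarks}
The accelerated rate of the objective function value does not depend on the symmetry of the Bregman divergence, but point convergence does. Among block-separable kernels with sufficiently many blocks, the Euclidean point convergence theorem holds only for quadratics, and it fails for the entropy on the simplex. In continuous time, a slightly larger damping restores it for every smooth strongly convex kernel.

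The results have three limitations. The dimensions $401$ and $800$ were chosen to simplify the estimates, and the smallest dimension of a counterexample is not determined. The objective function and the initial point are chosen together, and the function depends on the model and on the weights, so nothing is claimed about typical problems. Finally, it remains open whether every nonsymmetric, nonseparable kernel in high dimension admits a counterexample without additional coordinates.

\end{document}
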